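# A SHORT PROOF OF THE CONSISTENCY OF DOUBLY-SMOOTHED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Seo and Lindsay (2013) showed that the doubly-smoothed maximum likelihood estimator is strongly consistent in any correctly specified model for independent and identically distributed data. They assume that the kernel is bounded, is continuous, vanishes at infinity and identifies distributions, and that the smoothed true density has finite entropy. We give a simpler proof under the same assumptions. An elementary inequality, valid at each sample size, bounds the squared Hellinger error of the fitted smoothed density by a weighted error of the kernel density estimator. This bound does not involve the model, and it tends to zero by the strong law of large numbers. No semicontinuity argument for the likelihood is needed, and compactness is used only to undo the smoothing.

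*Key words and phrases:* Consistency, entropy, Hellinger distance, kernel smoothing, MLE.

## 1. Introduction

Although maximum likelihood can be inconsistent, a small change repairs it in great generality. One smooths the data and the model with the same fixed kernel, and then minimizes the Kullback-Leibler divergence between them. This device goes back to Basu and Lindsay (1994). Seo and Lindsay (2013, Thm. 1) proved that the resulting *doubly-smoothed maximum likelihood estimator* (DS-MLE) converges weakly to the true distribution, almost surely. Besides correct specification, they need only conditions (A1)-(A3) below, which concern the kernel and the entropy of the smoothed truth.

Their proof belongs to the compactness tradition of Wald (1949), Kiefer and Wolfowitz (1956) and Pfanzagl (1988), which is reviewed in Chen (2017). They extract a vaguely convergent subsequence of estimators and carry the likelihood to its limit, with the data and the estimator varying together. They then identify the limit through the equality case of the information inequality. In their Section 9 they suggest that, given convergence in Mallows distance, one could treat the smoothed densities first by the methods of Dümbgen, Samworth, and Schuhmacher (2011). We know of no later simplification.

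We also treat the smoothed densities first, but with no additional assumption and without taking a limit of the fitted likelihood. The definition of the estimator is used once, in an inequality whose proof is a single display. The devices behind it have precedents. Hellinger bounds for likelihood maximizers are central to van de Geer (1993), and Wong and Shen (1995) truncate log-likelihood ratios from below. Our passage from pointwise to integrated convergence is that of Scheffé (1947), which Glick (1974) applied to density estimators. The finite entropy condition appears in Rao (1958) for discrete models. The new point is that one truncation bounds the likelihood gain of all distributions simultaneously by a quantity that needs only finite entropy to converge.

Section 2 motivates the truncation with two examples, and Section 3 fixes notation and assumptions. The inequality and the consistency theorem are in Section 4, and a finite-sample bound is in Section 5. Section 6 compares the two proofs. All proofs are in the Appendix.

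## 2. Examples

Our first example shows why a uniform law of large numbers cannot be applied to the likelihood directly.

**Example 1** (Normal location model)**.** Take the model $N(\theta,1)$ with true mean $\theta_\tau$, and a normal kernel with variance $h^2$. The doubly-smoothed log-likelihood differs from its expectation by $\theta(\bar X-\theta_\tau)/(1+h^2)$, plus a term free of $\theta$. With probability one, this is unbounded in $\theta$ for every $n$. However, it is large only for distant values of $\theta$, where the log-likelihood ratio is very negative. This suggests truncating that ratio from below.

The second example shows why no truncation is needed from above.

**Example 2** (Countably many cells)**.** Let $p_j$ be the true cell probabilities and $q_j$ those of any competitor. Since $q_j\le1$, we have $\log(q_j/p_j)\le\log(1/p_j)$. The right side is the same for all competitors, and its mean is the entropy of the true distribution. Smoothing with a bounded kernel supplies the same kind of envelope on $\mathbb R^d$.

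## 3. Description of the Estimator

Let $X_1,X_2,\ldots$ be independent and identically distributed (IID) with distribution $M_\tau$ on $\mathbb R^d$. A kernel is a jointly measurable function $K(x,t)\ge0$ with $\int K(x,t)\,dt=1$ for each $x$. The bandwidth is fixed and is left out of the notation. Put

$$
g_M(t)=\int K(x,t)\,dM(x),\qquad f=g_{M_\tau},\qquad f_n(t)=\frac1n\sum_{i=1}^nK(X_i,t).
$$

These are the smoothed model density, the smoothed true density and the kernel density estimator. Seo and Lindsay write them as $m^*(t;M)$, $m^*(t;M_\tau)$ and $\hat f_n^*(t)$. Integrals with no differential are with respect to $dt$, and $0\cdot\infty=0$.

Their assumptions are the following.

**(A1)** $K\le U$ for a constant $U<\infty$, and for each $t$ the function $K(\cdot,t)$ is continuous and vanishes at infinity.

**(A2)** Probability measures $M_1,M_2$ with $g_{M_1}=g_{M_2}$ almost everywhere are equal.

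**(A3)** $\int f\,|\log f|<\infty$.

Given a class $\mathcal M$ of probability measures, the DS-MLE minimizes $KL(f_n,g_M)=\int f_n\log(f_n/g_M)$ over $M\in\mathcal M$. Equivalently, it maximizes

$$
l_n(M)=\int f_n\log g_M\in[-\infty,\log U].
$$

The integrability needed for this equivalence is checked at the end of Appendix A.2.

## 4. Consistency of $\hat M_n$

Write $H^2(g,f)=\int(\sqrt g-\sqrt f)^2=2-2\int\sqrt{fg}$ for the squared Hellinger distance between densities. Suppose $K\le U$, and define

$$
w=2+\log\frac Uf,\qquad \Delta_n=\int(f_n-f)^+\,w,
$$

with $w=\infty$ where $f=0$. Note that $w\ge2$, and that (A3) says exactly that $\int fw<\infty$. Neither $w$ nor $\Delta_n$ depends on $\mathcal M$.

**Lemma 1.** *If $K\le U$ and the sample satisfies $\int f_nw<\infty$, then $l_n(M_\tau)$ is finite and, for every probability measure $M$,*

$$
l_n(M)-l_n(M_\tau)\le\Delta_n-H^2(g_M,f). \tag{4.1}
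$$

The proof is in Appendix A.1. In words, any distribution that fits at least as well as the truth has squared Hellinger error at most $\Delta_n$ after smoothing.

**Theorem 1.** *Let $X_1,X_2,\ldots$ be IID from $M_\tau$, and assume $K\le U$ and* (A3)*. On an event of probability one, every sequence of probability measures $\hat M_n$ with*

$$
\liminf_n\,\{l_n(\hat M_n)-l_n(M_\tau)\}\ge0 \tag{4.2}
$$

*has the following properties.*

(i) *$H(g_{\hat M_n},f)\to0$.*

(ii) *If* (A1) *and* (A2) *also hold, then $\hat M_n$ converges weakly to $M_\tau$.*

*In particular, these conclusions apply to the DS-MLE over any class $\mathcal M$ containing $M_\tau$.*

Part (ii) contains Theorem 1 of Seo and Lindsay (2013) in both of its readings: for a global maximizer, and for any sequence with $l_n(\hat M_n)\ge l_n(M_\tau)$. The event does not depend on the sequence, so the estimator need not be unique or measurable.

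The proof is in Appendix A.2. The strong law gives $\Delta_n\to0$, and then (4.1) gives (i). Part (ii) follows because smoothing can be inverted continuously.

## 5. A Finite-Sample Bound

Since (4.1) holds for each $n$, it also gives an explicit error bound. We do not claim that its rate is sharp.

**Corollary 1.** *For IID data, assume $K\le U$ and* (A3)*, and put*

$$
b_n=\int w\,\min\Big\{f,\ \tfrac12\sqrt{Uf/n}\Big\}.
$$

*Then $b_n\to0$. For each $n$ and $0<\delta<1$, with probability at least $1-\delta$, every probability measure $M$ with $l_n(M)\ge l_n(M_\tau)$ satisfies $H^2(g_M,f)\le b_n/\delta$.*

## 6. Discussion

The original proof is not long, so we state exactly what is saved. Three of its ingredients are gone:

- the Glivenko-Cantelli theorem in $\mathbb R^d$;
- the chain of lower limits that carries an unbounded log-likelihood along a subsequence of estimators;
- the information inequality for subprobability measures, with its equality case.

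In their place are the display (A.1) and one application of dominated convergence, which does not involve the estimator. Both proofs use the scalar strong law and Helly's selection theorem. Here, however, selection comes only after the statistical work is finished, and its step involves neither data nor likelihood.

This separation also shows the role of each assumption. Boundedness and finite entropy give consistency of the smoothed density, while the other conditions serve only to remove the smoothing. Under all of (A1)-(A3), part (i) could be deduced from the original theorem by Scheffé's lemma. We obtain it without continuity or identifiability of the kernel, and without the first moment that Mallows distance requires.

Finally, the proofs of Lemma 1 and part (i) remain valid when $dt$ is counting measure on a countable set and $K(x,t)=I(x=t)$. Then $l_n$ is the ordinary average log-likelihood and there is no smoothing to remove. The known consistency of discrete maximum likelihood under finite entropy thus follows with no compactness argument at all.

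## Appendix: Proofs

### A.1. Proof of Lemma 1

Since $\int f_nw<\infty$, the density $f_n$ vanishes almost everywhere on $\{f=0\}$, and $l_n(M_\tau)=2+\log U-\int f_nw$ is finite. Work on $\{f>0\}$, write $g=g_M$, and put

$$
v=\min\big\{w,\ 2\sqrt{g/f}\big\}.
$$

We have $2+\log(g/f)\le v$, because $g\le U$ and $2+\log y\le2\sqrt y$. Also $0\le v\le w$, so $(f_n-f)v\le(f_n-f)^+w$. Hence

$$
2+l_n(M)-l_n(M_\tau)\ \le\ \int f_nv\ \le\ \int fv+\Delta_n\ \le\ 2\int\sqrt{fg}+\Delta_n, \tag{A.1}
$$

which is (4.1). ∎

### A.2. Proof of Theorem 1

(i) By Tonelli's theorem and (A3), $\int f_nw$ is an average of IID variables with finite mean $\int fw$. Likewise, $f_n(t)$ is an average of IID variables with mean $f(t)$. By the strong law, and Fubini's theorem for the null sets, there is an event of probability one on which $\int f_nw$ is always finite, $\int f_nw\to\int fw$, and $f_n\to f$ almost everywhere. On this event, dominated convergence with bound $fw$ gives

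$$
\Delta_n=\int f_nw-\int\min(f_n,f)\,w\ \longrightarrow\ \int fw-\int fw=0.
$$

Now (4.1) and (4.2) give (i).

(ii) By Helly's theorem (Kallenberg (1997)), any subsequence of $\hat M_n$ has a further subsequence $\hat M_k$ with a vague limit $M_0$. That is, $\int\psi\,d\hat M_k\to\int\psi\,dM_0$ for all continuous $\psi$ vanishing at infinity. Taking $\psi=K(\cdot,t)$ shows that $\sqrt{g_{\hat M_k}}\to\sqrt{g_{M_0}}$ pointwise. By (i), the same sequence tends to $\sqrt f$ in $L_2$, so $g_{M_0}=f$ almost everywhere. Integrating shows that $M_0$ has mass one, and (A2) gives $M_0=M_\tau$. Thus the whole sequence converges vaguely to the probability measure $M_\tau$, and hence weakly.

For the last assertion, $f_n\log f$ is integrable on our event, and $-f\le f_n\log(f_n/f)\le f_nw$. So $\int f_n\log f_n$ is finite, and $KL(f_n,g_M)=\int f_n\log f_n-l_n(M)$. A minimizer over a class containing $M_\tau$ therefore satisfies (4.2). ∎

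### A.3. Proof of Corollary 1

For each $t$, $f_n(t)$ is nonnegative, with mean $f(t)$ and variance at most $Uf(t)/n$. Therefore

$$
E(f_n-f)^+=E(f-f_n)^+=\tfrac12E|f_n-f|\le\min\Big\{f,\ \tfrac12\sqrt{Uf/n}\Big\},
$$

and $E\Delta_n\le b_n$ by Tonelli's theorem. Since $\int f_nw<\infty$ almost surely, Lemma 1 and Markov's inequality give the bound. Dominated convergence gives $b_n\to0$. ∎
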